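# Order-Optimal Constant Regret for Power Allocation in Energy Harvesting Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an energy harvesting transmitter with a battery of $Q$ units and a channel whose gain distribution is unknown. Sakulkar and Krishnamachari proved that their algorithm LPSM has constant regret. For bounded rates, their constant is of order $Q\Delta_1^{-2}(1-\gamma)^{-1}$, where $\Delta_1$ is the gap between the two best policies and $\gamma$ is a mixing coefficient. We prove that the same algorithm has regret $O(\Delta_1^{-1}+(1-\gamma)^{-1})$, with no dependence on $Q$, and that no algorithm can improve the order $\Delta_1^{-1}$. We also prove finer bounds that need neither ergodicity nor bounded gains. On an explicit family of systems they give the minimax regret $\Theta(\ln T+\sqrt T/Q)$ over $T$ slots. After a vanishing fraction of that family is removed, the optimal constant is $\Theta(\ln Q)$ on average, while the earlier bound is at least of order $Q^5$. An epoch-based algorithm keeps the order $\Delta_1^{-1}$ when the harvest distribution is unknown as well. For general ergodic Markov decision processes with $S$ states and $A$ actions, we show that LPSM can lose order $\Delta_1^{-2}$. We give a modification whose leading term has the optimal order $\ln(SA)/\Delta_1$.

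## I. Introduction

A transmitter that runs on harvested energy must decide in each slot how much of its battery to spend. The rate is concave in the power, which favors spreading energy over time. However, energy that is held back may be lost when the battery overflows. The best compromise depends on the channel gain distribution, which usually has to be learned during operation.

Sakulkar and Krishnamachari [1] modelled this as a Markov decision process (MDP) with known transitions and unknown mean rewards. Their algorithm LPSM (linear program of sample means) plays, in each slot, the policy that is optimal for the empirical mean rewards. Their main result [1, Theorem 2] bounds its regret on an ergodic MDP by

$$
\left(1+\frac{(1+A)S}{e^{\Delta_1^2/(2B_0^2)}-1}\right)\left(\frac{\mu_{\max}}{1-\gamma}+\Delta_{\max}\right). \tag{1}
$$

Here $B_0$ bounds the range of each reward, $\mu_{\max}$ is the largest mean reward, and $\Delta_{\max}$ is the largest expected loss in one slot. For the energy harvesting problem, they reduce $(1+A)S$ to $S+A=2Q+2$.

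The bound (1) does not grow with time, but it can be very large. It charges every wrong policy the largest possible loss together with a full mixing period. The gap $\Delta_1$ also shrinks quickly as the power levels become finer. We determine the correct order of the constant.

### A. Contributions

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

1. For the energy harvesting problem, the unmodified LPSM has regret at most
$$\frac{\mu_{\max}}{1-\gamma}+\Delta_{\max}+C\,\frac{B_0\mu_{\max}}{\Delta_1}.$$
The factor $S+A$ and one power of $B_0/\Delta_1$ disappear, and mixing is paid for only once. This follows from Theorem 2, which has sharper forms and covers every harvest distribution and Rayleigh fading.

2. Constant regret with leading order $\Delta_1^{-1}$ is achievable without knowing the harvest distribution (Theorem 3).

3. In the full generality of (1), the order $\Delta_1^{-2}$ is unavoidable for LPSM (Proposition 1). A discounted variant has leading term $O(B_0^2\ln(SA)/\Delta_1)$ (Theorem 4).

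4. On an explicit family of energy harvesting systems, lower bounds for all algorithms match Theorem 2 in the gap, the horizon and the number of power levels (Theorem 5).

The main idea is to compare the marginal values of stored energy under the true and the estimated rates. A relative error $\epsilon$ in the marginal rates causes a relative error of at most $\epsilon$ in these values, however slowly the battery mixes.

### B. Organization

Section II reviews earlier work, and Section III gives the model and the structure of its optimal policy. Section IV analyzes the algorithms for energy harvesting. Section V treats general MDPs, Section VI proves the lower bounds, and Section VII concludes. The appendix proves a concentration lemma.

## II. Related Work

The closest work is [1], and we know of no later improvement of (1). Yu and Neely [2] consider unknown channel and harvest distributions with continuous powers. Their guarantee amounts to $O(\sqrt T)$ regret with a battery of size $O(\sqrt T)$. Asgari and Neely [3] obtain $O(\sqrt T)$ regret for storage control with adversarial costs against a structured policy class. The concavity of the value function in storage problems and the use of its slopes are classical [4], [5].

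Our model is an MDP with observed exogenous inputs. For such MDPs, planning with the empirical distribution has square-root regret in the episodic setting [6], [7]. For tabular MDPs with unknown transitions, instance-dependent bounds grow logarithmically or polylogarithmically in time [8], [9].

With one state, the problem is prediction with expert advice, where the optimal constant has order $\ln A/\Delta_1$ [10]. Theorem 4 extends this order to MDPs, where a wrong policy also affects later states. Its use of discounting to approximate the average reward is a standard device; see, for example, [11].

Curvature and margin conditions are known to give fast rates for greedy policies [12], [13]. Neu and Gómez [14] obtain polylogarithmic regret for follow-the-leader in linearly solvable MDPs under a mixing assumption. Besbes and Muharremoglu [15] found logarithmic regret for the newsvendor problem with continuous demand, and bounded regret for observed discrete demand. Theorems 2 and 5 quantify a similar transition for a controlled battery. The curvature they need comes from the rate function and is not an extra assumption.

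## III. System Model

### A. Problem Formulation

In slot $t=0,1,\dots$ the battery holds $s_t\in\{0,\dots,Q\}$ units, where $Q\ge2$. The transmitter spends $a_t\in\{1,\dots,s_t\}$ units, with $a_t=0$ if $s_t=0$. The rate, in nats per unit bandwidth, and the next state are

$$r_t=\ln(1+a_tX_t),\qquad s_{t+1}=\min\{s_t-a_t+p_t,\,Q\}.$$

The gains $X_t\ge0$ and the harvests $p_t\in\{0,\dots,Q\}$ are two independent i.i.d. sequences. Larger harvests can be clipped to $Q$. As in the algorithms of [1], $X_t$ is observed at the end of every slot. The harvest distribution is known, except in Section IV-B. If it has full support, the MDP is *ergodic*: every deterministic stationary policy induces an irreducible aperiodic chain [1, Proposition 1].

Let $Y=\ln(1+X)$. We assume only that $0<\mathbb EY^2<\infty$, and we set

$$v=\frac{\operatorname{Var}(Y)}{(\mathbb EY)^2}.$$

The general model of [1] is a finite ergodic MDP with known kernel $P$ and rewards $f(s,a,X_t)$, where $f$ is known. In both models, $\mu(s,a)$ denotes the mean reward and $\rho^*$ the optimal average reward. The regret is

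$$\mathfrak R(T)=T\rho^*-\mathbb E\sum_{t<T}r_t=\mathbb E\sum_{t<T}\big(\rho^*-\mu(s_t,a_t)\big).$$

We write $\mu_{\max}=\max\mu$ and $\Delta_{\max}=\rho^*-\min\mu$. Whenever $B_0$ appears, each $f(s,a,X)$ is assumed to lie in an interval of length $B_0$.

In an ergodic MDP, a policy $\beta$ has a stationary distribution $\pi_\beta$ and an average reward $\rho(\beta)$. We let $\Delta_1$ be the smallest positive value of $\rho^*-\rho(\beta)$. This agrees with [1] when the optimal policy is unique, and it also allows ties. Finally, $\gamma$ is the largest total variation distance between two rows of the transition matrix of an optimal policy.

### B. Optimal Stationary Policy

Write $Ph(s,a)=\sum_{s'}P(s'\mid s,a)h(s')$. Let $h$ solve the optimality equation

$$\rho^*+h(s)=\max_a\{\mu(s,a)+Ph(s,a)\}. \tag{2}$$

A solution exists in every ergodic MDP [16], and Lemma 1 constructs one for every harvest distribution. Define

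$$H=\operatorname{sp}(h)=\max h-\min h,\qquad \Delta(s,a)=\rho^*+h(s)-\mu(s,a)-Ph(s,a)\ge0.$$

We exclude the trivial case in which all these gaps vanish, and let $\Delta_0$ be the smallest positive gap. Telescoping gives the standard decomposition [17]: for any causal choice of actions,

$$\mathbb E\sum_{t_0\le t<t_1}\big(\rho^*-\mu(s_t,a_t)\big)=\mathbb E\sum_{t_0\le t<t_1}\Delta(s_t,a_t)+\mathbb E\big[h(s_{t_1})-h(s_{t_0})\big]. \tag{3}$$

In an ergodic MDP we have $\rho^*-\rho(\beta)=\sum_s\pi_\beta(s)\Delta(s,\beta(s))$. A policy is therefore optimal exactly when all its gaps vanish. For nonnegative rewards we also have

$$\Delta_0\ge\Delta_1,\qquad H\le\frac{\mu_{\max}}{1-\gamma}. \tag{4}$$

The first inequality follows by changing an optimal policy in one state. The second follows by taking spans in (2) along an optimal policy, which gives $H\le\mu_{\max}+\gamma H$.

In the energy harvesting problem, the mean rate is $\mu(a)=m_1+\dots+m_a$, where

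$$m_j=\mathbb E\phi_j(X),\qquad \phi_j(x)=\ln\frac{1+jx}{1+(j-1)x}.$$

The following construction applies to any sequence $m_1\ge\dots\ge m_Q\ge0$. Put $g^0=0$. Given $g^k$, let $w^k(y)=\mathbb Eg^k(y+p)$ for $1\le y\le Q$. For $1\le s\le Q$, let $g^{k+1}(s)$ be the $s$-th largest of the numbers

$$m_1,\dots,m_Q,\ w^k(1),\dots,w^k(Q),$$

and let $g^{k+1}(s)=0$ for $s>Q$.

**Lemma 1.** *The sequences $g^k$ and $w^k$ converge to nonincreasing limits $g$ and $w$, with $m_s\le g(s)\le m_1$ for $s\le Q$. They have the following properties.*

*(a) The function $h(s)=\sum_{i=1}^sg(i)$ solves (2) with $\rho^*=\mathbb Eh(p)$. Moreover, $H\,\mathbb Ep\le Q\rho^*$.*

*(b) Put $D_{s,j}=m_j-w(s-j+1)$ for $2\le j\le s$. Then $D_{s,j}$ is nonincreasing in $j$, and*

$$\Delta(s,a)=\sum_{2\le j\le a}(-D_{s,j})^++\sum_{a<j\le s}(D_{s,j})^+. \tag{5}$$

*In particular, $\Delta_0$ is the smallest nonzero $|D_{s,j}|$, and $\Delta_0\le m_1$.*

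*(c) For a fixed harvest distribution, the map $m\mapsto w$ is nondecreasing and positively homogeneous. If $m'\le m+z$ for a constant $z\ge0$, then $w'\le w+z\Pr\{p<Q\}$.*

*Proof.* Order statistics are continuous, nondecreasing and positively homogeneous, and they commute with the addition of a constant. By induction, $g^k$ is nondecreasing in $k$ and bounded by $m_1$. The limits therefore exist and satisfy the recursion, which gives the stated bounds.

The same induction gives monotonicity and homogeneity in $m$, and it gives $g'\le g+z$ when $m'\le m+z$. Since $g'(y+Q)=g(y+Q)=0$ for $y\ge1$, part (c) follows.

The function $h$ is constant on $s\ge Q$, so

$$\mu(a)+Ph(s,a)=\mu(a)+\mathbb Eh(s-a+p)=\mathbb Eh(p)+\sum_{j=1}^am_j+\sum_{y=1}^{s-a}w(y).$$

Both $m$ and $w$ are nonincreasing. Maximizing over $0\le a\le s$ therefore selects the $s$ largest of their entries and gives $\mathbb Eh(p)+h(s)$. Since $m_1\ge w(1)$, some maximizer has $a\ge1$ when $s\ge1$. This proves (2). Concavity gives $h(p)\ge h(Q)p/Q$, which completes (a).

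Raising $a$ from $j-1$ to $j$ changes the displayed expression by $D_{s,j}$. These increments are nonincreasing and lie in $[-m_1,m_1]$, which gives (b). ∎

Thus $D_{s,j}$ compares spending the $j$-th unit with keeping it. The next lemma collects the properties of the logarithm that we need.

**Lemma 2.** *Each $\phi_j$ is a concave nondecreasing function of $y=\ln(1+x)$ that vanishes at $y=0$. Moreover, $m_{j-1}\ge m_j(1+m_j)$ for $j\ge2$, and $m_Q\ge m_2/Q$.*

*Proof.* The derivative

$$\frac{d\phi_j}{dy}=\frac{1+x}{(1+jx)(1+(j-1)x)}$$

is positive and nonincreasing. For $j\ge2$, put $z=x/(1+(j-1)x)$. Then $\phi_j=\ln(1+z)$ and $\phi_{j-1}=-\ln(1-z)$, so

$$\phi_{j-1}-\phi_j=-\ln(1-z^2)\ge z^2\ge\phi_j^2.$$

Jensen's inequality gives $m_{j-1}-m_j\ge m_j^2$. Finally, $\frac{x}{1+(Q-1)x}\ge\frac1Q\cdot\frac x{1+x}$, and the concavity of $\ln(1+z)$ gives $\phi_Q\ge\phi_2/Q$. ∎

## IV. Online Learning Algorithms

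Let $\hat{\mathbb E}_t$ denote the empirical mean over slots $0,\dots,t-1$. Lemma 4 in the appendix provides random variables $\epsilon_t$ such that

$$|\hat{\mathbb E}_t\psi(Y)-\mathbb E\psi(Y)|\le\epsilon_t\,\mathbb E\psi(Y)$$

for all continuous concave nondecreasing $\psi$ with $\psi(0)=0$. Let $\tau(x)$ be the last $t\ge1$ with $\epsilon_t\ge x$, or $0$ if there is none. The lemma gives

$$\mathbb E\epsilon_t^2\le\frac{Cv}t,\qquad \sum_{t\ge1}\Pr\{\epsilon_t\ge x\}\le\mathbb E\tau(x)\le\frac{Cv}{x^2}. \tag{6}$$

Splitting the range of $\epsilon_t$ into dyadic intervals, we obtain for $0<x\le x'$

$$\sum_{t\ge1}\mathbb E\big[\epsilon_t\,\mathbb I\{\epsilon_t\ge x\}\big]\le\frac{Cv}x,\qquad \sum_{t\ge1}\mathbb E\big[\epsilon_t^2\,\mathbb I\{x\le\epsilon_t\le x'\}\big]\le Cv\Big(1+\ln\frac{x'}x\Big). \tag{7}$$

### A. LPSM

**Algorithm 1 (LPSM [1]).** Play any valid action in slot $0$. In each slot $t\ge1$:

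1. Compute $\hat m_j=\hat{\mathbb E}_t\phi_j(X)$ for every $j$.
2. Apply Lemma 1 to $\hat m$ to obtain $\hat w$, $\hat D$ and the empirical gaps.
3. Follow any policy whose empirical gaps all vanish.

In an ergodic MDP, the linear program of [1] always returns such a policy, so our results apply to the original algorithm. The form above also makes sense without ergodicity. We first bound the time of the last error and then the regret.

**Theorem 1.** *Let $Z$ be the last slot $t\ge1$ in which the policy of LPSM has a positive gap in some state, or $0$ if there is none. Then $\mathbb EZ\le C\operatorname{Var}(Y)/\Delta_0^2$.*

*Proof.* Fix a slot with $\epsilon=\epsilon_t\le1/4$. By Lemma 2, $(1-\epsilon)m\le\hat m\le(1+\epsilon)m$. Lemma 1(c) then gives $(1-\epsilon)w\le\hat w\le(1+\epsilon)w$.

Let $a$ be the action of LPSM in a state $s$. Suppose that $j$ contributes a nonzero term to (5), and put $y=s-j+1$.

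- If $j\le a$, then $D_{s,j}<0\le\hat D_{s,j}$. Hence $(1-\epsilon)w(y)\le\hat w(y)\le\hat m_j\le(1+\epsilon)m_j$.
- If $j>a$, then $\hat D_{s,j}\le0<D_{s,j}$. Hence $(1-\epsilon)m_j\le\hat m_j\le\hat w(y)\le(1+\epsilon)w(y)$.

In both cases,

$$\Delta_0\le|D_{s,j}|\le\frac{2\epsilon_t}{1-\epsilon_t}\,m_j\le3\epsilon_tm_j. \tag{8}$$

Since $\Delta_0\le m_1$, no such $j$ exists when $\epsilon_t<\Delta_0/(4m_1)$. Thus $Z\le\tau(\Delta_0/(4m_1))$. The result follows from (6) and $vm_1^2=\operatorname{Var}(Y)$. ∎

In the setting of [1], this bound is $O(B_0^2/\Delta_1^2)$. The proof of [1, Theorem 3] gives order $SAB_0^4/\Delta_1^4$ for small gaps.

To state the main theorem, let $\nu_s=\max_{0\le y\le Q}\Pr\{\min(y+p,Q)=s\}$.

**Theorem 2.** *For every harvest distribution, every initial state and every $T\ge2$, LPSM satisfies*

$$\mathfrak R(T)\le H+(1+Cv)\rho^*+C\min\{U_1,U_2,U_3\},$$

*where*

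$$
\begin{aligned}
U_1&=\frac{v\,m_1\,\mu_{\max}}{\Delta_0},\\
U_2&=v\ln\min\{T,Q\}+\min\Big\{\frac{v\,m_2^2}{\Delta_0},\ m_2\sqrt{vT}\Big\},\\
U_3&=v\sum_s\nu_s\sum_{j:\,D_{s,j}\ne0}\frac{m_j^2}{|D_{s,j}|}.
\end{aligned}
$$

*Proof.* Let $\tau=\tau(1/4)$, and condition on the entire sequence of gains. Then $\tau$ is a fixed number, the harvests are still i.i.d., and the actions are causal functions of the harvests. Hence (3) holds conditionally from slot $\tau+1$ onward. Each earlier slot loses at most $\rho^*$. By (6),

$$\mathfrak R(T)\le(1+Cv)\rho^*+H+\mathbb E\sum_{\tau<t<T}\Delta(s_t,a_t).$$

Let $J_t$ be the set of indices that contribute a nonzero term to $\Delta(s_t,a_t)$ in (5). For $t>\tau$, every $j\in J_t$ satisfies (8). We bound the last sum in three ways.

*1) The bound $U_1$.* We have $\sum_jm_j=\mu_{\max}$, so (8) gives

$$\Delta(s_t,a_t)\le3\epsilon_t\mu_{\max}\,\mathbb I\{3\epsilon_tm_1\ge\Delta_0\}.$$

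By (7), the expected sum is at most $CU_1$.

*2) The bound $U_2$.* Since $D_{s,j}$ is monotone in $j$, a nonempty $J_t$ is an interval $\{j_1,\dots,j_2\}$ on which $D_{s_t,j}$ has one sign.

The index $j_1\ge2$ contributes at most $3\epsilon_tm_2\,\mathbb I\{3\epsilon_tm_2\ge\Delta_0\}$. The expected sum of these terms is at most $Cvm_2^2/\Delta_0$ by (7). It is also at most $Cm_2\sqrt{vT}$ by (6).

The other indices contribute at most $3\epsilon_t\sigma_t$, where $\sigma_t=\sum_{j_1<j\le j_2}m_j$. We set $\sigma_t=0$ if $J_t$ is empty. The monotonicity of $w$, the common sign and (8) give

$$m_{j_1}-m_{j_2}\le D_{s_t,j_1}-D_{s_t,j_2}\le3\epsilon_tm_{j_1}.$$

By Lemma 2 and $\epsilon_t<1/4$,

$$1+\sigma_t\le\prod_{j_1<j\le j_2}(1+m_j)\le\frac{m_{j_1}}{m_{j_2}}\le\frac1{1-3\epsilon_t}\le1+12\epsilon_t.$$

Thus $\epsilon_t\sigma_t\le12\epsilon_t^2$, and the expected sum is at most $Cv\ln T$ by (6).

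Moreover, $\sigma_t$ is either zero or lies in $[m_2/Q,\,Qm_2]$. Therefore

$$\epsilon_t\sigma_t\le12\epsilon_t^2\,\mathbb I\Big\{\frac{m_2}{12Q}\le\epsilon_t\le Qm_2\Big\}+Qm_2\,\epsilon_t\,\mathbb I\{\epsilon_t\ge Qm_2\}.$$

By (7), the expected sum is also at most $Cv\ln Q$.

*3) The bound $U_3$.* For $t\ge1$, the conditional probability of $s_t=s$ given the gains is at most $\nu_s$. By (8) and (6), a pair $(s,j)$ with $D_{s,j}\neq0$ contributes in expectation at most

$$\nu_s|D_{s,j}|\sum_{t\ge1}\Pr\{3\epsilon_tm_j\ge|D_{s,j}|\}\le Cv\,\nu_s\frac{m_j^2}{|D_{s,j}|}.$$

Summing over these pairs completes the proof. ∎

**Corollary 1.** *Under the assumptions of [1] for the energy harvesting problem, LPSM satisfies, for all $T$,*

$$\mathfrak R(T)\le\frac{\mu_{\max}}{1-\gamma}+\Delta_{\max}+C\,\frac{B_0\mu_{\max}}{\Delta_1}.$$

*Proof.* The variable $Y$ lies in an interval $[y_0,y_0+B_0]$ with $y_0\ge0$. Hence $\operatorname{Var}(Y)\le\mathbb E(Y-y_0)^2\le B_0m_1$, that is, $vm_1\le B_0$. Also, $\Delta_{\max}=\rho^*$, and $v\rho^*\le U_1$ because $\Delta_0\le m_1$. Apply Theorem 2 and (4). ∎

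**Remark 1.** The parameter $v$ is at most the amount of fading $\operatorname{Var}(X)/(\mathbb EX)^2$. To see this, put $\tilde X=X/\mathbb EX$ and $\tilde Y=Y/\mathbb EY$. As a function of $X$, the difference $\tilde X-\tilde Y$ has mean zero and changes sign at most once, from negative to positive. The sum $\tilde X+\tilde Y$ is increasing, so $\mathbb E[\tilde X^2-\tilde Y^2]\ge0$. In particular, Rayleigh fading has $v\le1$ at every signal-to-noise ratio. The bound (1) does not apply to it, because the rates are unbounded.

### B. Epoch-LPSM with an Unknown Harvest Distribution

We now assume that the harvest distribution is unknown and that $p_t$ is observed at the end of slot $t$. We use the epoch schedule of [1] with doubling lengths.

**Algorithm 2.** Play any valid action in slot $0$. For $n=1,2,4,\dots$:

1. Apply Lemma 1 to $\hat m_j=\hat{\mathbb E}_n\phi_j(X)$ and the empirical distribution of $p_0,\dots,p_{n-1}$.
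2. Choose a policy $\beta_n$ whose empirical gaps vanish, and follow it in slots $n,\dots,2n-1$.

The next lemma is also used in Section V. Sums over $n$ in it and in its two applications range over powers of two.

**Lemma 3.** *Consider an ergodic MDP and an algorithm that follows a policy $\beta_n$ in slots $n,\dots,2n-1$. Let $G\ge H$ and $\Sigma$ be constants. Suppose that the history before slot $n$ determines $\beta_n$, a number $e_n\ge0$ and a function $u_n$ such that*

$$\operatorname{sp}(u_n)\le ne_n+G,\qquad \mu(s,\beta_n(s))+Pu_n(s,\beta_n(s))-u_n(s)\ge\rho^*-e_n-\frac Gn\quad\text{for all }s. \tag{9}$$

*Suppose also that $\sum_nn\Pr\{e_n\ge z\}\le\Sigma/z^2$ for all $z>0$. Then*

$$\mathfrak R(T)\le\Delta_{\max}+\frac{20\Sigma}{\Delta_1}+G\Big(13+5\log_2\frac{\Delta_{\max}}{\Delta_1}\Big).$$

*Proof.* Let $\Gamma_n$ be the expected sum of the gaps in epoch $n$, given the preceding history. Telescoping (9) and applying (3) gives $\Gamma_n\le2ne_n+3G\le5\max\{ne_n,G\}$.

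Averaging (9) under $\pi_{\beta_n}$ gives $\rho^*-\rho(\beta_n)\le e_n+G/n$. Thus $\beta_n$ is optimal, and $\Gamma_n=0$, unless $\max\{ne_n,G\}\ge n\Delta_1/2$. It follows that

$$\Gamma_n\le5ne_n\,\mathbb I\{e_n\ge\Delta_1/2\}+5G\,\mathbb I\{n\le2G/\Delta_1\}.$$

Let $n_*$ be the first of $1,2,4,\dots$ that is at least $G/\Delta_{\max}$. The slots before $n_*$ lose at most $\Delta_{\max}+2G$. By (3), the remaining slots lose at most $H+\sum_{n\ge n_*}\mathbb E\Gamma_n$.

Integrating the assumed tail bound gives $\sum_nn\,\mathbb E[e_n\mathbb I\{e_n\ge\Delta_1/2\}]\le4\Sigma/\Delta_1$. At most $2+\log_2(\Delta_{\max}/\Delta_1)$ powers of two lie in $[n_*,2G/\Delta_1]$. Adding these contributions proves the lemma. ∎

**Theorem 3.** *Suppose that the harvest distribution has full support. Let $v_p=\operatorname{Var}(p)/(\mathbb Ep)^2$ and $\kappa=Q/\mathbb Ep$. For all $T$, Algorithm 2 satisfies*

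$$\mathfrak R(T)\le C\,\frac{(v+v_p)(\rho^*)^2}{\Delta_1}+C\kappa\rho^*\ln\frac{e\rho^*}{\Delta_1}.$$

*Proof.* Apply Lemma 4 to $Y$ and to $p$, and let $\epsilon$ be the larger of the two errors after $n$ samples. We verify (9) with $e_n=4\rho^*\epsilon$ and $G=3\kappa\rho^*$. Lemma 1(a) gives $G\ge H$.

If $\epsilon\ge1/4$, we take $u_n=0$. Suppose now that $\epsilon<1/4$, and use hats for the empirical model.

For $y\ge0$, the function $\psi(k)=h(y+k)-h(y)$, interpolated linearly, is concave and nondecreasing with $\psi(0)=0$. Concavity also gives $\psi(k)\le h(k)$, so $\mathbb E\psi(p)\le\rho^*$ by Lemma 1(a). The corresponding function $\hat\psi$ for $\hat h$ satisfies $\hat{\mathbb E}\hat\psi(p)\le\hat\rho$. Lemma 4 gives $\hat{\mathbb E}\psi\ge(1-\epsilon)\mathbb E\psi$ and $\mathbb E\hat\psi\ge(1-\epsilon)\hat{\mathbb E}\hat\psi$. Hence

$$\hat{\mathbb E}h(y+p)\ge\mathbb Eh(y+p)-\epsilon\rho^*,\qquad \mathbb E\hat h(y+p)\ge\hat{\mathbb E}\hat h(y+p)-\epsilon\hat\rho.$$

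We also have $(1-\epsilon)\mu\le\hat\mu\le(1+\epsilon)\mu$. Let $\beta^*$ be an optimal policy. The two optimality equations yield

$$\frac{\hat\mu(a)}{1-\epsilon}+\hat{\mathbb E}h(s-a+p)-h(s)\ge(1-\epsilon)\rho^*\qquad\text{for }a=\beta^*(s), \tag{10}$$

$$(1+\epsilon)\mu(a)+\mathbb E\hat h(s-a+p)-\hat h(s)\ge(1-\epsilon)\hat\rho\qquad\text{for }a=\beta_n(s). \tag{11}$$

Telescoping (10) in the empirical model and (11) in the true model gives

$$(1-\epsilon)^2\rho^*\le\hat\rho\le\frac{1+\epsilon}{1-\epsilon}\,\rho^*.$$

Take $u_n=\hat h/(1+\epsilon)$. After division by $1+\epsilon$, the right side of (11) is at least $(1-\epsilon)^4\rho^*\ge\rho^*-e_n$. Lemma 1(a) gives

$$\operatorname{sp}(u_n)\le\frac{Q\hat\rho}{\hat{\mathbb E}p}\le\frac53\cdot\frac43\,\kappa\rho^*\le G.$$

This proves (9).

For each of the two error sequences, $\sum_nn\,\mathbb I\{\epsilon_n\ge x\}\le2\tau(x)$. Lemma 3 therefore applies with $\Sigma=C(v+v_p)(\rho^*)^2$ and $\Delta_{\max}=\rho^*$. ∎

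**Remark 2.** For uniformly distributed harvests, $\kappa=2$ and $v_p\le1$ for every $Q$. Algorithm 2 solves only $O(\ln T)$ planning problems.

## V. General Reward Functions

### A. Online Learning Algorithm

Corollary 1 relies on the structure of the battery. In general MDPs, no analysis of LPSM can remove the second power of the gap from (1).

**Proposition 1.** *There are ergodic MDPs with $S=A=2$, rewards in $[0,1]$, $\gamma=0$ and arbitrarily small $\Delta_1$ on which LPSM has $\sup_T\mathfrak R(T)\ge c/\Delta_1^2$.*

*Proof.* Let $\delta$ be small, and let $X$ be Bernoulli with mean $\theta=1/2-\delta$. Start the following MDP in state $0$.

| State | Action | Reward | Probability of changing state |
|---|---|---|---|
| $0$ | stay | $1/2$ | $\delta^5$ |
| $0$ | move | $0$ | $\delta^3$ |
| $1$ | stay | $X$ | $\delta^5$ |
| $1$ | move | $0$ | $1-\delta^5$ |

The policies (stay, move), (stay, stay), (move, stay) and (move, move) have average rewards

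$$\frac{1-\delta^5}2,\qquad\frac{1/2+\theta}2,\qquad\frac\theta{1+\delta^2},\qquad0.$$

The first is optimal, with $\gamma=0$ and $\Delta_1=(\delta-\delta^5)/2$. LPSM selects the third whenever the sample mean of $X$ is at least $1/2+\delta$.

Let $T=\lfloor\delta^{-2}\rfloor$. By the Berry–Esseen theorem, this event has probability at least $c$ in every slot $T/2\le t<T$, provided $\delta$ is small. Given all the $X_t$, the chain remains in state $0$ until slot $T$ with probability at least $1-\delta$. Every slot in which LPSM plays "move" in state $0$ loses $\rho^*$, and no slot has mean reward above $\rho^*+\delta^5/2$. Hence $\mathfrak R(T)\ge c\delta^{-2}$. ∎

In this example, the average reward criterion ignores the cost of reaching a state that looks slightly better. Discounting on the time scale of the epoch accounts for that cost.

**Algorithm 3 (Discounted-LPSM).** Play any valid action in slot $0$. For $n=1,2,4,\dots$:

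1. Compute $\hat\mu(s,a)=\hat{\mathbb E}_nf(s,a,X)$.
2. Find a policy $\beta_n$ that is optimal in every state for the rewards $\hat\mu$ and the discount factor $\lambda=1-1/n$. This takes one linear program.
3. Follow $\beta_n$ in slots $n,\dots,2n-1$.

### B. Regret Analysis of Discounted-LPSM

**Theorem 4.** *On every ergodic MDP in the general model of [1], and for all $T$, Discounted-LPSM satisfies*

$$\mathfrak R(T)\le\frac{80B_0^2\ln(2eSA)}{\Delta_1}+H\Big(26+10\log_2\frac{\Delta_{\max}}{\Delta_1}\Big)+\Delta_{\max}.$$

*Proof.* Put $e_n=2\|\hat\mu-\mu\|_\infty$. Let $V$ and $\hat V$ be the optimal discounted values for $\mu$ and $\hat\mu$.

By (2), the function $n\rho^*+h-\max h$ is a subsolution of the discounted optimality equation, and $n\rho^*+h-\min h$ is a supersolution. Hence $\|V-n\rho^*\|_\infty\le H$. Since $\|\hat V-V\|_\infty\le ne_n/2$, we obtain

$$\|\hat V-n\rho^*\|_\infty\le H+\frac{ne_n}2.$$

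Take $u_n=\lambda\hat V$, so that $\operatorname{sp}(u_n)\le ne_n+2H$. For $a=\beta_n(s)$,

$$\mu(s,a)+Pu_n(s,a)-u_n(s)\ge\frac{\hat V(s)}n-\frac{e_n}2\ge\rho^*-e_n-\frac Hn.$$

Thus (9) holds with $G=2H$.

Hoeffding's inequality gives $\Pr\{e_n\ge z\}\le q(n)$, where $q(t)=\min\{1,\,2SAe^{-tz^2/(2B_0^2)}\}$. Since $q$ is nonincreasing,

$$\sum_nn\,q(n)\le2\int_0^\infty q(t)\,dt=\frac{4B_0^2\ln(2eSA)}{z^2}.$$

Lemma 3 completes the proof. ∎

**Remark 3.** The order of the first term cannot be improved in general. Take one state, $A\ge4$ actions and $0<\delta<1/4$. Mourtada and Gaïffas [10, Proposition 2] show that every algorithm has regret at least $\ln A/(256\delta)$ on some instance with rewards in $[0,1]$ and gap at least $\delta$, once $T\ge\ln A/(16\delta^2)$.

## VI. Lower Bounds

We return to the energy harvesting problem and consider a family indexed by $\theta\in I=[1/2,3/4]$. The harvest equals $Q$ with probability $1/2$ and is otherwise uniform on $\{0,\dots,Q-1\}$. The gain equals $x_1=300/Q$ with probability $\theta$ and $x_0=1/(2Q)$ otherwise. Increasing $Q$ thus refines the power levels while keeping the signal-to-noise ratio of a full battery fixed.

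These systems satisfy the assumptions of [1]. Direct calculation and Lemma 1(a) give

$$B_0,\mu_{\max}\le6,\qquad\gamma\le\tfrac12,\qquad H\le12,\qquad v\le1,\qquad m_1\le\frac{300}Q,\qquad\sum_s\nu_s\le\tfrac32. \tag{12}$$

Write $\mathfrak R_\theta$ for the regret under $\theta$. In the lower bounds, the algorithm may know everything except $\theta$.

**Theorem 5.** *There is an absolute constant $Q_0$ such that the following statements hold for all $Q\ge Q_0$.*

*(a) For every $T\ge2$, every algorithm satisfies*

$$\sup_{\theta\in I}\mathfrak R_\theta(T)\ge c\Big(\ln T+\frac{\sqrt T}Q\Big)-12,$$

*while LPSM has $\mathfrak R_\theta(T)\le C(\ln T+\sqrt T/Q)$ for all $\theta\in I$.*

*(b) Let $\delta>0$ be small enough, depending on $Q$. Every algorithm has $\sup_T\mathfrak R_\theta(T)\ge c/(Q^2\delta)$ for some $\theta$ with $\Delta_0\ge\delta$. LPSM has $\sup_T\mathfrak R_\theta(T)\le C/(Q^2\delta)$ for all such $\theta$.*

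*(c) There is a set $I_Q\subset I$, with $I\setminus I_Q$ of length at most $Q^{-2}$, such that*

$$\int_{I_Q}\sup_T\mathfrak R_\theta(T)\,d\theta$$

*is at least $c\ln Q$ for every algorithm and at most $C\ln Q$ for LPSM.*

*Proof.*

*1) Dependence on $\theta$.* Let $F_{s,j}(\theta)=D_{s,j}(\theta)/\theta$. By homogeneity, this is the quantity $D_{s,j}$ of the sequence

$$\phi_j(x_1)+(1/\theta-1)\,\phi_j(x_0),\qquad j=1,\dots,Q.$$

We have $1/(3Q)\le\phi_j(x_0)\le1/(2Q)$. Increasing $1/\theta$ by $z$ therefore raises each term of the sequence by between $z/(3Q)$ and $z/(2Q)$. By Lemma 1(c), it raises $w$ by between $0$ and $z/(4Q)$. So $F_{s,j}$ is continuous and rises by at least $z/(12Q)$. Since $1/(\theta\theta')\ge16/9$ on $I$,

$$F_{s,j}(\theta)-F_{s,j}(\theta')\ge\frac{\theta'-\theta}{7Q}\qquad\text{for }\theta<\theta'. \tag{13}$$

Let $\theta_{s,j}$ minimize $|F_{s,j}|$ over $I$. It is either the root of $F_{s,j}$ or an endpoint of $I$. In both cases,

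$$|D_{s,j}(\theta)|\ge\frac{|\theta-\theta_{s,j}|}{14Q}. \tag{14}$$

*2) The number of roots.* For this harvest distribution, $w(y)=\frac1{2Q}\sum_{i=y}^Qg(i)$. Using $m_i\le g(i)\le300/Q$, we obtain for large $Q$

$$D_{Q,2}\ge\frac1{3Q}-\frac{300}{Q^2}\ge\frac1{4Q},\qquad D_{Q,Q}\le\frac1{Q-1}-\frac{\ln301}{4Q}<0.$$

The second derivative of $\ln(1+ax)$ in $a$ has magnitude at most $x^2$. Hence

$$0\le D_{Q,j}-D_{Q,j+1}\le x_1^2+\frac{150}{Q^2}\le\frac C{Q^2}. \tag{15}$$

It follows that the set $J=\{j:0\le F_{Q,j}(9/16)\le1/(56Q)\}$ has at least $cQ$ elements. By (13), for each $j\in J$ the point $\theta_{Q,j}$ is a root and lies in $[9/16,11/16]$.

*3) Testing near a root.* Let $\ell_{t,j}(\theta)$ be the expected contribution of the pair $(Q,j)$ in (5) to $\Delta(s_t,a_t)$. By (3) and (12),

$$\mathfrak R_\theta(T)\ge\sum_{t=1}^{T-1}\sum_{j\in J}\ell_{t,j}(\theta)-12. \tag{16}$$

Fix $j\in J$ and $0<\zeta\le1/16$, and put $\theta^\pm=\theta_{Q,j}\pm\zeta$. In state $Q$, the pair contributes under $\theta^-$ if $a_t<j$, and under $\theta^+$ if $a_t\ge j$. By (14), the contribution is then at least $\zeta/(14Q)$.

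The event $p_{t-1}=Q$ has probability $1/2$ and forces $s_t=Q$. Given this event, the Kullback–Leibler divergence between the two distributions of the history is at most

$$\frac{t(2\zeta)^2}{\theta^+(1-\theta^+)}\le22t\zeta^2.$$

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ [18, Lemma 2.6]. Therefore

$$\ell_{t,j}(\theta^-)+\ell_{t,j}(\theta^+)\ge\frac\zeta{56Q}\,e^{-22t\zeta^2}. \tag{17}$$

The integral of the right side over $0<\zeta\le1/16$ is at least $c/(Qt)$. Summing over $j\in J$ and over $t$ gives

$$\int_I\mathfrak R_\theta(T)\,d\theta\ge c\ln T-3. \tag{18}$$

*4) Part (a).* By (18), $\sup_\theta\mathfrak R_\theta(T)\ge c\ln T-12$. Taking one $j\in J$ and $\zeta=1/(16\sqrt T)$ in (16) and (17) gives $\sup_\theta\mathfrak R_\theta(T)\ge c\sqrt T/Q-12$. The average of these two inequalities is the lower bound. The upper bound follows from $U_2$ and (12).

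*5) Part (b).* Fix $j\in J$ and take $\zeta=14Q\delta$. For small $\delta$, both $\theta^\pm$ are at distance at least $\zeta$ from each of the finitely many points $\theta_{s,j'}$. By (14), both have $\Delta_0\ge\delta$.

The sum of the right side of (17) over $t\ge1$ is at least $c/(Q\zeta)$. This gives the lower bound, and $U_2$ gives the upper bound. In both, the terms that do not depend on $\delta$ are absorbed when $\delta$ is small.

*6) Part (c).* Let $I_Q$ consist of the points of $I$ at distance at least $Q^{-4}$ from every $\theta_{s,j}$. There are at most $Q^2/2$ pairs $(s,j)$, so the removed set has length at most $Q^{-2}$.

By (14), $\int_{I_Q}|D_{s,j}(\theta)|^{-1}d\theta\le CQ\ln Q$. With (12), this gives

$$\int_{I_Q}U_3\,d\theta\le C\Big(\sum_s\nu_s\Big)\cdot Q\cdot Q^{-2}\cdot Q\ln Q\le C\ln Q,$$

which proves the upper bound.

For the lower bound, take $T=Q$ in (18). Since $\mathfrak R_\theta(Q)\le6Q$, the removed set contributes at most $6/Q$. The integral over $I_Q$ is therefore at least $c\ln Q$ once $Q_0$ is large. ∎

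**Remark 4.** On this family, (4), (15) and the sign change of $D_{Q,j}$ give $\Delta_1\le\Delta_0\le C/Q^2$. Both $B_0$ and $\mu_{\max}$ exceed $2$. Hence (1) is at least $cQ^5$ for every $\theta$, even with $S+A$ in place of $(1+A)S$. Part (c) shows that the true order, averaged over $I_Q$, is $\ln Q$.

**Remark 5.** Fix $Q=Q_0$. The stationary probabilities are positive and do not depend on $\theta$, so $\Delta_1\ge c\Delta_0$. Part (b) then shows that no algorithm can improve the order $\Delta_1^{-1}$ in Corollary 1 or Theorem 3.

## VII. Conclusion

For power allocation with a known harvest distribution, LPSM has regret of the optimal order $\Delta_1^{-1}$. The bound has no factor for the number of states or actions, and mixing enters through one additive term. On an explicit family, LPSM is also order optimal in the horizon and in the number of power levels. Epoch-based algorithms keep the optimal leading order in the gap when the harvest distribution is unknown, and in general ergodic MDPs.

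Two questions remain open. We have not determined whether the logarithmic factors in the lower-order terms of Theorems 3 and 4 are necessary. We also do not know whether the bound $U_2$ extends to unknown harvest distributions.

## Appendix: Technical Lemma

We use the Hoffmann-Jørgensen inequality [19, Proposition 6.7]. Let $W_n=\xi_1+\dots+\xi_n$ be a sum of independent random vectors, with a norm given by a countable supremum of linear functionals. Then, for $z>0$,

$$\Pr\Big\{\max_{n\le N}\|W_n\|>4z\Big\}\le\Pr\Big\{\max_{n\le N}\|W_n\|>z\Big\}^2+\Pr\Big\{\max_{n\le N}\|\xi_n\|>z\Big\}. \tag{19}$$

Bounds on the last large deviation of a single sample mean are classical [20]. We need one that holds for relative errors, uniformly over concave functions.

**Lemma 4.** *Let $Y\ge0$ satisfy $0<\mathbb EY^2<\infty$, and put $v=\operatorname{Var}(Y)/(\mathbb EY)^2$. Let $\hat{\mathbb E}_n$ average over the first $n$ terms of an i.i.d. sequence of copies of $Y$. Define*

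$$\epsilon_n=\sup_{r>0}\left|\frac{\hat{\mathbb E}_n\min(Y,r)}{\mathbb E\min(Y,r)}-1\right|,\qquad\tau(x)=\sup\{n\ge1:\epsilon_n\ge x\},$$

*with $\sup\emptyset=0$. Then $|\hat{\mathbb E}_n\psi(Y)-\mathbb E\psi(Y)|\le\epsilon_n\mathbb E\psi(Y)$ for every continuous concave nondecreasing $\psi$ with $\psi(0)=0$. Moreover, for all $n\ge1$ and $x>0$,*

$$\mathbb E\epsilon_n^2\le\frac{Cv}n,\qquad\mathbb E\tau(x)\le\frac{Cv}{x^2}.$$

*Proof.* Every such $\psi$ is a nonnegative mixture of the functions $\min(y,r)$ with $0<r\le\infty$. This gives the first claim. By continuity, the supremum defining $\epsilon_n$ may be restricted to rational $r$.

Rescale so that $\mathbb EY=1$. Put $M(r)=\mathbb E\min(Y,r)$ and $\psi_r(y)=\min(y,r)/M(r)$.

*1) A common weight.* We construct a function $b$ with $\mathbb Eb(Y)^2\le24v$ such that each $\psi_r$ equals a constant plus $b\chi_r$. Here $\chi_r$ takes values in $[0,1]$, and its upper level sets are intervals.

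Suppose first that $v\le1$. Take

$$b(y)=2(y-1),\qquad\chi_r(y)=\frac{\psi_r(y)-\psi_r(1)}{2(y-1)},$$

using a one-sided limit at $y=1$. By concavity, $\chi_r$ is nonnegative and nonincreasing, with $\chi_r(0)=\psi_r(1)/2$. Since $\psi_r(y)\ge\psi_r(1)\min(y,1)$,

$$1\ge\psi_r(1)\,\mathbb E\min(Y,1)=\psi_r(1)\Big(1-\tfrac12\mathbb E|Y-1|\Big)\ge\tfrac12\psi_r(1).$$

So $\chi_r\le1$, and $\mathbb Eb(Y)^2=4v$.

Suppose now that $v>1$. Take $b(y)=y/M(y)$ for $y>0$, and $b(0)=0$. This function is nondecreasing because $M$ is concave. We have $\psi_r=b\chi_r$, where

$$\chi_r(y)=\begin{cases}M(y)/M(r),&y\le r,\\ b(r)/b(y),&y\ge r.\end{cases}$$

This function rises to $1$ and then falls, as required.

To bound $\mathbb Eb(Y)^2$, put $u(y)=\Pr\{Y\ge y\}$ and $\alpha=1/(4(1+v))$. If $u(y)\ge\alpha$, then $b(y)\le1/u(y)$. If $u(y)<\alpha$, the Cauchy–Schwarz inequality gives

$$M(y)\ge1-\mathbb E[Y\,\mathbb I\{Y\ge y\}]\ge1-\sqrt{(1+v)\alpha}=\tfrac12,$$

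so $b(y)\le2y$. Since $\Pr\{u(Y)\le z\}\le z$,

$$\mathbb Eb(Y)^2\le\int_0^1\min\{z^{-2},\alpha^{-2}\}\,dz+4\mathbb EY^2\le12(1+v)\le24v.$$

*2) The second moment.* Let $W_n(r)=\sum_{i=1}^n(\psi_r(Y_i)-1)$, so that $\|W_n\|=n\epsilon_n$ in the supremum norm. With independent uniform signs $\eta_i$, symmetrization gives

$$\mathbb E\|W_n\|^2\le4\,\mathbb E\sup_r\Big|\sum_{i=1}^n\eta_i\,b(Y_i)\chi_r(Y_i)\Big|^2.$$

Condition on the sample and relabel it in increasing order. Each $\chi_r$ is an average of indicators of intervals. The absolute value above is therefore at most $2\max_k|\sum_{i\le k}\eta_ib(Y_i)|$. Doob's $L^2$ inequality yields

$$\mathbb E\|W_n\|^2\le64n\,\mathbb Eb(Y)^2\le Knv,\qquad K=1536.$$

*3) The last deviation.* If $\epsilon_n\ge x$ for some $2^{k-1}\le n<2^k$, then $\|W_n\|\ge2^{k-1}x$. Hence

$$\mathbb E\tau(x)\le\sum_{k\ge1}2^k\Pr\Big\{\max_{n\le2^k}\|W_n\|\ge2^{k-1}x\Big\}.$$

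Apply (19) with $N=2^k$ and $z=2^kx/10$, and put $L=100Kv/x^2$. The process $\|W_n\|$ is a submartingale, so Doob's inequality gives $\Pr\{\max_{n\le N}\|W_n\|>z\}\le L/2^k$. Therefore

$$\mathbb E\tau(x)\le\sum_{k\ge1}2^k\min\Big\{1,\frac{L^2}{4^k}\Big\}+\sum_{k\ge1}4^k\Pr\Big\{\|W_1\|>\frac{2^kx}{10}\Big\}\le4L+\frac43L\le\frac{Cv}{x^2}.$$

This completes the proof. ∎
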